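# Self-loop Compensation of Structurally Balanced Networks via One Monotone Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the threshold theorem of Shao and Pan for self-loop compensation of structurally balanced, strongly connected signed networks. The theorem compares the damping gains with a locally computable vector $\boldsymbol\delta$. Lowering some gains from $\boldsymbol\delta$ causes instability, raising some causes convergence to zero, and doing both excludes bipartite consensus. We obtain the first two statements from the sign of the velocity of a single trajectory, and the third from one row of the equilibrium equation. The proof covers directed and undirected networks together, and it uses no eigenvalues and no Perron–Frobenius theory. The same computation yields the steady state at the threshold. For strongly connected, structurally imbalanced networks, it shows that gains slightly below $\boldsymbol\delta$ still stabilize.

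**Index Terms.** Signed Laplacian; self-loop compensation; structural balance; bipartite consensus; monotone trajectory.

## I. Introduction

Diffusive coupling with positive weights brings the agents of a strongly connected network to agreement. Negative weights push neighbors apart, and the signed Laplacian dynamics may then diverge [2], [3]. Shao and Pan [1] counter this by letting each agent damp its own state, a mechanism they call *self-loop compensation*. One particular gain vector $\boldsymbol\delta$ turns the dynamics into the bipartite consensus protocol of Altafini [4]. The main theorem of [1] shows that $\boldsymbol\delta$ is a sharp threshold on structurally balanced, strongly connected networks. It appears there as Theorem 3 for undirected networks and as Theorem 7 for directed ones.

The difficulty lies in the directed case, where stability cannot be read off the quadratic form of the Laplacian. In [1], instability below the threshold is derived from Gershgorin's disc theorem, the Perron–Frobenius theorem and Wielandt's comparison theorem. Convergence above the threshold is referred to the literature on leader-following consensus. Incomparable gains are handled with a second gauge transformation and a case distinction.

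Other routes are available. After a gauge transformation, convergence above the threshold amounts to the stability of a grounded Laplacian. This follows from Gershgorin's theorem and the maximum-modulus argument of Taussky [5]; see [6, Propositions 4.2 and 4.5], [7, Corollary 11], and the matrix-weighted extensions in [8]. Those arguments do not give instability. The shortest route to both statements that we know is to quote Frobenius's strict row-sum bounds: the spectral radius of an irreducible nonnegative matrix with unequal row sums lies strictly between the least and the greatest of them [9, (3)]. However, these bounds contain the difficulty, and their usual proof begins by constructing a positive eigenvector.

We show that no such construction is needed. The contributions are the following.

1) We prove all three statements of [1, Theorems 3 and 7] by one argument, which uses only the series, the derivative and the semigroup law of the matrix exponential. Growth and decay are shown to be exponential.

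2) From the same two formulas we recover the bipartite consensus criterion of [1]. We also show that strongly connected, structurally imbalanced networks are stabilized by gains smaller than $\boldsymbol\delta$, without the weight balance assumed in [1, Theorem 8].

The ingredients are classical, and only their use to shorten the proof is claimed here. The gauge transformation is taken from [4]. Positivity of the exponential of an irreducible matrix with nonnegative off-diagonal entries is standard [10], and we reprove it. The fact that a velocity of one sign keeps that sign is a basic device for cooperative systems [11]. Its discrete counterparts occur in the convergence proof for substochastic matrices [12] and as one step in Wielandt's proof of the Perron–Frobenius theorem [13].

Notation is fixed in §II and the model in §III. The theorem and its consequences are proved in §IV, and §V concludes.

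## II. Preliminaries

### A. Notations

Inequalities and absolute values of vectors and matrices are entrywise. In particular, $M>0$ means that every entry of $M$ is positive. The all-ones vector is $\mathbf 1$, and $\mathrm{diag}\{\boldsymbol v\}$ is the diagonal matrix with diagonal $\boldsymbol v$. We write $\|\cdot\|_\infty$ for the maximum norm and for the matrix norm it induces, which is the largest absolute row sum.

### B. Graph Theory

A signed network $\mathcal G=(\mathcal V,\mathcal E,W)$ has agents $\mathcal V=\{1,\dots,n\}$ and a real weight matrix $W=[w_{ij}]$ with zero diagonal. Its edges are the pairs $(i,j)$ with $w_{ij}\ne0$. It is *strongly connected* if a directed path leads from each agent to each other agent. Connected undirected networks are a special case.

The network is *structurally balanced* if there are signs $\sigma_i\in\{1,-1\}$ with $\sigma_iw_{ij}\sigma_j\ge0$ for all $i,j$, and *structurally imbalanced* otherwise. Thus balance means that the agents form two camps, with positive edges inside the camps and negative edges between them. The *gauge transformation* $G=\mathrm{diag}\{\sigma_1,\dots,\sigma_n\}$ then satisfies $G^2=I$ and $GWG=|W|$.

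## III. Signed Laplacian Dynamics

Given a compensation vector $\boldsymbol k\in\mathbb R^n$, agent $i$ follows the protocol

$$
\dot x_i=\sum_{j}w_{ij}(x_j-x_i)-k_ix_i. \tag{1}
$$

In matrix form,

$$
\dot{\boldsymbol x}=-\mathcal L^{\boldsymbol k}\boldsymbol x,\qquad 
\mathcal L^{\boldsymbol k}=\mathrm{diag}\{W\mathbf 1+\boldsymbol k\}-W. \tag{2}
$$

The restriction $\boldsymbol k\ge0$ made in [1] will not be needed. The threshold vector $\boldsymbol\delta$ has entries

$$
\delta_i=\sum_j\big(|w_{ij}|-w_{ij}\big). \tag{3}
$$

As in [1], $\boldsymbol k\veebar\boldsymbol\delta$ means that $\boldsymbol k-\boldsymbol\delta$ has both a positive and a negative entry.

Network (2) is *unstable* if it has an unbounded trajectory. It reaches *trivial consensus* if every trajectory tends to zero. We call a trajectory *polarized* if $|\boldsymbol x(t)|\to\alpha\mathbf 1$ for some $\alpha>0$. The network reaches *bipartite consensus* if some trajectory is polarized and every trajectory either is polarized or tends to zero. The last alternative has to be allowed, because $\boldsymbol x\equiv0$ is a trajectory.

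## IV. Self-loop Compensation

The smallest example indicates which trajectory to follow.

**Example 1.** Let $n=2$ and $w_{12}=w_{21}=-1$, so that

$$
\boldsymbol\delta=\begin{bmatrix}2\\2\end{bmatrix},\qquad 
G\mathbf 1=\begin{bmatrix}1\\-1\end{bmatrix},\qquad
\mathcal L^{\boldsymbol k}=\begin{bmatrix}k_1-1&1\\1&k_2-1\end{bmatrix}.
$$

For $k_1=k_2=\kappa$, the trajectory from $G\mathbf 1$ is $e^{(2-\kappa)t}G\mathbf 1$. Both agents move steadily away from zero if $\kappa<2$, and steadily toward zero if $\kappa>2$.

In general this trajectory is not a pure exponential. It is still monotone whenever $\boldsymbol k$ and $\boldsymbol\delta$ are comparable, and that is enough.

### A. Structurally Balanced Networks

**Theorem 1** ([1, Theorems 3 and 7]). *Suppose that $\mathcal G$, directed or undirected, is structurally balanced and strongly connected.*

*1) For $\boldsymbol k\le\boldsymbol\delta$ with $\boldsymbol k\ne\boldsymbol\delta$, network (2) is unstable, and some trajectory grows exponentially.*

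*2) For $\boldsymbol k\ge\boldsymbol\delta$ with $\boldsymbol k\ne\boldsymbol\delta$, network (2) reaches trivial consensus exponentially fast.*

*3) If $k_i>\delta_i$ for some $i$, then no trajectory of (2) is polarized. In particular, $\boldsymbol k\veebar\boldsymbol\delta$ excludes bipartite consensus.*

*Proof.* Put

$$
A=|W|-\mathrm{diag}\{W\mathbf 1+\boldsymbol k\},\qquad P(t)=e^{tA}. \tag{4}
$$

Balance gives $A=-G\mathcal L^{\boldsymbol k}G$, so $\boldsymbol x(t)=GP(t)G\boldsymbol x(0)$. Choose $c$ with $A+cI\ge0$. Then

$$
P(t)=e^{-ct}\sum_{m\ge0}\frac{t^m}{m!}(A+cI)^m>0\qquad(t>0), \tag{5}
$$

because all terms are nonnegative, and a path of length $m$ from $i$ to $j$ makes entry $(i,j)$ of the $m$-th term positive. Since $A\mathbf 1=\boldsymbol\delta-\boldsymbol k$,

$$
\frac{d}{dt}P(t)\mathbf 1=P(t)(\boldsymbol\delta-\boldsymbol k). \tag{6}
$$

1) By (5) and (6), every entry of $P(t)\mathbf 1$ is strictly increasing. Hence $P(1)\mathbf 1\ge r\mathbf 1$ for some $r>1$. Multiplying repeatedly by $P(1)>0$ gives

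$$
P(t)\mathbf 1\ge P(1)^{\lfloor t\rfloor}\mathbf 1\ge r^{\lfloor t\rfloor}\mathbf 1 .
$$

So the trajectory from $\boldsymbol x(0)=G\mathbf 1$ satisfies $|\boldsymbol x(t)|\ge r^{\lfloor t\rfloor}\mathbf 1$.

2) Now every entry of $P(t)\mathbf 1$ is strictly decreasing. The same steps with the inequalities reversed give $P(t)\mathbf 1\le r^{\lfloor t\rfloor}\mathbf 1$ for some $r\in(0,1)$. So every trajectory satisfies

$$
|\boldsymbol x(t)|\le P(t)|\boldsymbol x(0)|\le r^{\lfloor t\rfloor}\|\boldsymbol x(0)\|_\infty\mathbf 1 .
$$

3) By continuity, each entry of a polarized trajectory eventually keeps its sign. The trajectory therefore converges to some $\boldsymbol z$ with $|z_1|=\dots=|z_n|>0$. Its velocity tends to $-\mathcal L^{\boldsymbol k}\boldsymbol z$, which must vanish because the trajectory is bounded. Thus (1) gives, for every $i$,

$$
k_i=\sum_j\Big(w_{ij}\frac{z_j}{z_i}-w_{ij}\Big)\le\sum_j\big(|w_{ij}|-w_{ij}\big)=\delta_i ,
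$$

contrary to the hypothesis. ∎

This completes the proof of the main theorem. Nothing below is needed for it.

*Remark 1.* Written out along the lines of [13], the Perron–Frobenius route to 1) and 2) has five steps:

- (a) obtain a positive matrix from strong connectivity;
- (b) solve an extremal problem over nonnegative vectors by compactness;
- (c) use the positive matrix to make a weak inequality strict, which shows that the extremizer is an eigenvector;
- (d) show that its eigenvalue dominates the others, and locate it by the row sums;
- (e) pass from the spectrum to the trajectories.

The proof above keeps only (a) and the strict inequality in (c), which are (5) and (6). It applies them to the known vector $\mathbf 1$ instead of an unknown extremizer. For symmetric $W$, a quadratic form gives 1) and 2) about as quickly, so the saving is in the general case. The inequality in 3) also underlies the proof in [1]. In the form above it needs no gauge, no balance and no connectivity.

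*Remark 2.* The usual spectral readings of Theorem 1 follow at once. In case 2), all eigenvalues of $\mathcal L^{\boldsymbol k}$ have positive real part. In case 1), the largest real part $s$ of an eigenvalue of $A$ is positive, since otherwise $P(t)$ would grow at most polynomially.

The proof in [1] also produces a *real* negative eigenvalue of $\mathcal L^{\boldsymbol k}$ in case 1). A classical argument of Pringsheim type (cf. [14]) recovers it. Let $A\boldsymbol v=\lambda\boldsymbol v$ with $\boldsymbol v\neq0$ and $\mathrm{Re}\,\lambda=s$. Then $P(t)|\boldsymbol v|\ge|P(t)\boldsymbol v|=e^{st}|\boldsymbol v|$, so for $u>s$,

$$
(uI-A)^{-1}|\boldsymbol v|=\int_0^\infty e^{-ut}P(t)|\boldsymbol v|\,dt\ge\frac{|\boldsymbol v|}{u-s}.
$$

The right side is unbounded as $u\downarrow s$. Hence $sI-A$ is singular, and $-s$ is an eigenvalue of $\mathcal L^{\boldsymbol k}$.

The threshold itself is the case in which (6) vanishes. The next result is [1, Corollaries 3 and 6]. Its sufficiency part is due to Altafini [4], and we prove that part by Markov's averaging argument.

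**Corollary 1.** *Under the hypotheses of Theorem 1, network (2) reaches bipartite consensus exactly when $\boldsymbol k=\boldsymbol\delta$. In that case*

$$
\lim_{t\to\infty}\boldsymbol x(t)=G\mathbf 1\,\boldsymbol p^TG\boldsymbol x(0), \tag{7}
$$

*where $\boldsymbol p$ is the unique vector with $\boldsymbol p^TG\mathcal L^{\boldsymbol\delta}G=0$ and $\boldsymbol p^T\mathbf 1=1$. If $W$ is symmetric, then $\boldsymbol p=\mathbf 1/n$.*

*Proof.* Under bipartite consensus some trajectory is polarized, so $\boldsymbol k\le\boldsymbol\delta$ by 3). All trajectories are bounded, so $\boldsymbol k=\boldsymbol\delta$ by 1).

Conversely, let $\boldsymbol k=\boldsymbol\delta$. By (5) and (6), the rows of $P(t)$ are probability vectors. Along any $\boldsymbol y(t)=P(t)\boldsymbol y(0)$, the largest entry is therefore nonincreasing and the smallest is nondecreasing. Let $\varepsilon>0$ be the least entry of $P(1)$. Each entry of $\boldsymbol y(t+1)$ is an average that puts weight at least $\varepsilon$ on the smallest entry of $\boldsymbol y(t)$. So the gap between the largest and smallest entries is multiplied by at most $1-\varepsilon$ in each unit of time.

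It follows that every column of $P(t)$ tends to a multiple of $\mathbf 1$. That is, $P(t)\to\mathbf 1\boldsymbol p^T$ for some $\boldsymbol p$ with $\boldsymbol p^T\mathbf 1=1$. This proves (7). Trajectories starting on the hyperplane $\boldsymbol p^TG\boldsymbol x(0)=0$ tend to zero, and all others are polarized.

Since $P$ is bounded and $\dot P=PA\to\mathbf 1\boldsymbol p^TA$, we have $\boldsymbol p^TA=0$. If also $\boldsymbol q^TA=0$ and $\boldsymbol q^T\mathbf 1=1$, then $\boldsymbol q^T=\boldsymbol q^TP(t)\to\boldsymbol p^T$, which gives uniqueness. For symmetric $W$, the limit $\mathbf 1\boldsymbol p^T$ is symmetric, so $\boldsymbol p=\mathbf 1/n$. ∎

**Example 2.** The relation $\boldsymbol k\veebar\boldsymbol\delta$ does not decide stability. In Example 1, take $k_1=3/2$ and $k_2>2$. Then $\mathcal L^{\boldsymbol k}$ is symmetric, with positive trace and determinant $(k_2-3)/2$. The network is unstable for $k_2<3$ and reaches trivial consensus for $k_2>3$. For $k_2=3$, every trajectory tends to a multiple of $(2,-1)^T$. No trajectory is polarized in any of these cases.

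### B. Structurally Imbalanced Networks

Formulas (5) and (6) do not use balance. Without it, $P(t)$ still bounds the transition matrix of (2), and cancellation between walks makes the bound strict. The case $\boldsymbol k=\boldsymbol\delta$ of the next result is due to Altafini [4]. The result contains the connected case of [1, Theorem 5], and it gives [1, Theorem 8] without weight balance.

**Theorem 2.** *Suppose that $\mathcal G$ is structurally imbalanced and strongly connected. Then (2) reaches trivial consensus for every $\boldsymbol k\ge\boldsymbol\delta$ and for every $\boldsymbol k$ sufficiently close to $\boldsymbol\delta$. In particular, it does so for $\boldsymbol k=\theta\boldsymbol\delta$ with some $\theta\in(0,1)$.*

*Proof.* Let $\boldsymbol k\ge\boldsymbol\delta$, and take $A$, $P$ and $c$ as in (4) and (5). The matrix $B=cI-\mathcal L^{\boldsymbol k}$ has off-diagonal entries $w_{ij}$ and satisfies $|B|=A+cI$. Expand each entry of $e^{-\mathcal L^{\boldsymbol k}}=e^{-c}\sum_m B^m/m!$ into products of entries of $B$. The triangle inequality then gives

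$$
\big|e^{-\mathcal L^{\boldsymbol k}}\big|\le P(1). \tag{8}
$$

Suppose that equality holds throughout some row $i$. Then, for each $j$, the weight products of all walks from $i$ to $j$ have a common sign $\sigma_j$. Appending an edge $(j,l)$ to such a walk shows that $\sigma_jw_{jl}\sigma_l>0$. This contradicts imbalance.

Every row of (8) therefore contains a strict inequality. Since $P(1)\mathbf 1\le\mathbf 1$ by (6), we obtain $\|e^{-\mathcal L^{\boldsymbol k}}\|_\infty<1$, which implies trivial consensus. By continuity, this strict inequality also holds for all $\boldsymbol k$ near $\boldsymbol\delta$. ∎

Table I collects the results.

**Table I.** Behavior of (2) on a strongly connected signed network.

| Compensation | Structurally balanced | Structurally imbalanced |
|---|---|---|
| $\boldsymbol k\ge\boldsymbol\delta$, $\boldsymbol k\ne\boldsymbol\delta$ | Trivial consensus | Trivial consensus |
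| $\boldsymbol k=\boldsymbol\delta$ | Bipartite consensus, with limit (7) | Trivial consensus |
| $\boldsymbol k\le\boldsymbol\delta$, $\boldsymbol k\ne\boldsymbol\delta$ | Unstable | Trivial consensus for $\boldsymbol k$ near $\boldsymbol\delta$ |
| $\boldsymbol k\veebar\boldsymbol\delta$ | No bipartite consensus | No bipartite consensus |

## V. Concluding Remarks

On a structurally balanced, strongly connected network, the compensation threshold can be read from the trajectory that starts with one camp at $+1$ and the other at $-1$. In gauge coordinates its initial velocity is $\boldsymbol\delta-\boldsymbol k$. When this vector is nonzero and of one sign, strong connectivity passes that sign to every agent, and linearity turns the change over one unit of time into exponential growth or decay. The results of [1] on negative cut sets, $1$-norm optimality, cluster consensus and eventual positivity are separate from the threshold theorem, and they were neither used nor reproved here.
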